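\documentclass[journal]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[linesnumbered,noend]{algorithm2e}
\RestyleAlgo{ruled}

\theoremstyle{plain}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vin}{V_{\rm in}}
\newcommand{\Vout}{V_{\rm out}}
\newcommand{\Jout}{J_{\rm out}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

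\title{Positive minimal realizations exist\\ for almost all weights on every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact reduction of discrete-time positive linear systems whose zero pattern is fixed and whose remaining entries are independent parameters. Although deciding whether a given system has a positive minimal realization is computationally hard, we prove that on every pattern such a realization exists for almost all weights. It is obtained in polynomial time from a minimum cut of the time-unfolded graph. Its entries are polynomials in the weights with non-negative coefficients, so it remains exact and positive for every non-negative choice of weights on the pattern. The same holds for switched systems whose modes share one graph. We also prove that almost every hidden Markov model with a prescribed transition graph, at least two symbols and unconstrained emissions is equivalent to a transition-emitting one whose order is the Hankel rank of the process.
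\end{abstract}

\section{Introduction}
A positive system that is not minimal can always be reduced by linear algebra, but the reduced matrices may have negative entries in every basis. Understanding when this happens is a central question of positive realization theory \cite{farina,tutorial,ohta}. The cost of positivity is unbounded already at McMillan degree three \cite{large}. Positive minimal realizations are known for special classes, such as symmetric single-input single-output (SISO) systems \cite{grussler} and transfer functions with suitable poles and residues \cite{survey}. An efficient general test is unlikely, since Liu has shown that the question is complete for the existential theory of the reals, even for stable SISO systems \cite{liu}.

Cortese, Grigoletto, Ticozzi and Ferrante \cite{cortese} introduced a robust version of the problem. They were motivated by networks that are non-minimal because of their topology and whose weights are uncertain. They characterize when the reachable space is the image of a projector $JJ^\dag$ with non-negative factors, which amounts to $J$ being non-negative and monotone. Such a reduction stays positive when the weights change. However, it need not stay exact, and it need not exist.

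Here we show that the non-minimality caused by a topology can {\em always} be removed without losing positivity. To every graph we associate an integer $\kappa$, computable in polynomial time, and a reduced model of order $\kappa$ whose entries are obtained from the weights by additions and multiplications only. This model is exact for {\em all} weights, and for {\em almost all} weights no linear realization is smaller (Theorem~\ref{thm:main}). The graph and the numbers of inputs and outputs are arbitrary. The system may also switch among several modes, provided that they share the graph and have independent weights. The construction uses a non-negative monotone matrix, as in \cite{cortese}, but applies it to the system unfolded in time. This change matters: there are open sets of systems of arbitrarily large dimension, with $\kappa=3$, that no non-negative projector of the state space can reduce (Proposition~\ref{prop:rigid}).

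The analogous question for hidden Markov models (HMMs) goes back to Gilbert \cite{gilbert}. The number of hidden states is at least the Hankel rank of the process, but this bound cannot always be attained \cite{dharma,vidyasagar}. The problem of finding a minimal equivalent HMM was posed in \cite{ito} and approached algebraically in \cite{hmm}. A generic HMM on the {\em complete} graph is already minimal \cite{huang}. We prove that the rank bound is generically attained on {\em every} transition graph, when there are at least two symbols and the emissions are unconstrained (Theorem~\ref{thm:hmm}). The initial distribution is either free on a prescribed support or, for irreducible chains, stationary. The reduced HMM emits its symbols on transitions.

Two lines of earlier work underlie our approach. Cuts of an unfolded graph are used to minimize the memory of circuits and recurrences in \cite{gjm,gm}, which build on retiming \cite{leiserson} and on periodic flows \cite{orlin}. For one mode, our construction is a linear counterpart of that idea. Generic dimensions are the subject of structured systems theory \cite{lin,hosoe,poljak,murota}; see \cite{llc} for switched systems. For one mode, the formula for $\kappa$ in Proposition~\ref{prop:compute} is the input-output analogue of Hosoe's formula for the reachable dimension, and we do not claim it as new. Our contribution is that the generic minimal order is attained by a {\em positive} realization, and by a {\em stochastic} one in the case of HMMs. The main difficulty is that each weight occurs infinitely often in the unfolded graph. Cuts can then overestimate generic ranks \cite{murotapoljak}, and the result is in fact false if different modes have different graphs (Example~\ref{ex:modes}).

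Section~\ref{sec:cuts} develops the necessary results on cuts. Sections~\ref{sec:main} and~\ref{sec:hmm} apply them to positive systems and to HMMs. Section~\ref{sec:compare} compares the method with non-negative projections and discusses its limits.

\subsection{Notation}
Inequalities between matrices are entrywise. The vectors $e_v$ form the standard basis, and $\one$ is the vector of ones. The number of modes is $s\geq1$. A {\em word} $w=c_1\cdots c_k$ is a finite sequence in $\{1,\dots,s\}$, its length is $|w|=k$, and $\varnothing$ is the empty word. Given matrices $F_1,\dots,F_s$, we write $F_w=F_{c_k}\cdots F_{c_1}$ and $F_\varnothing=I$. Eigenvalues are counted with algebraic multiplicity. ``Almost all'' refers to Lebesgue measure, and algebraic independence is over $\Qb$. A {\em matching} of a matrix is a set of non-zero entries in distinct rows and columns. The standard results on matchings and flows that we use can be found in \cite{schrijver}.

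\section{Networks and cuts}\label{sec:cuts}

\subsection{Preliminaries}
We use a description that covers both state-space systems and HMMs.

\begin{definition}[Networks]
A network $\Gc$ is a finite directed graph with node set $V$, $|V|=N$, in which every edge has a delay $\tau\in\{0,1\}$. There is at most one edge of each delay from one node to another or to itself, and the edges of delay $0$ form no cycle. Two disjoint, possibly empty sets of nodes are distinguished: the inputs $\Vin$, which have no incoming edges, and the outputs $\Vout$, which have no outgoing edges. The network is {\em trim} if every other node lies on a walk from an input to an output.
\end{definition}

Edges of delay $1$ are called {\em delayed}. A {\em weighting} is a tuple $W=(W_0,W_1,\dots,W_s)$ of real $N\times N$ matrices. An edge $u\to v$ of delay $0$ has one weight $[W_0]_{vu}$, a delayed edge has one weight $[W_c]_{vu}$ for each mode $c\geq1$, and all other entries are zero. Set
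\[
Z=(I-W_0)^{-1}=\sum_{k<N}W_0^k,\qquad F_c=W_cZ\quad(c\geq1).
\]
The {\em Markov parameters} of $W$ are the matrices $M_w$ with
\[
[M_w]_{ij}=e_i^TZF_we_j,\qquad i\in\Vout,\ j\in\Vin .
\]
A {\em realization} of order $d$ consists of matrices $A_1,\dots,A_s\in\Rb^{d\times d}$, $B$ and $C$ such that $CA_wB=M_w$ for every word $w$. It is {\em positive} if these matrices are non-negative. The {\em Hankel matrix} $H$ has the entry $[M_{ww'}]_{ij}$ in row $(i,w')$ and column $(j,w)$. Since $M_{ww'}=(CA_{w'})(A_wB)$, every realization has order at least $\rank H$.

We now unfold the network in time. A {\em position} is a pair $(t,w)$ with $t\in\Zb$ and $|w|=|t|$. There is a {\em step with letter $c$} from $(t-1,cw)$ to $(t,w)$ if $t\leq0$, and from $(t-1,w)$ to $(t,wc)$ if $t\geq1$. Ignoring directions, the positions form a tree with root $(0,\varnothing)$, in which $(t,w)$ has depth $|t|$. For $s=1$ this tree is the time axis.

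The {\em unfolding} of $\Gc$ has a {\em vertex} $(v,t,w)$ for every node and position. Each edge of delay $0$ is copied at every position, and each delayed edge is copied along every step, with the weight of the letter of that step. The unfolding is acyclic. The weight of a path is the product of the weights of its edges.

For a function $x$ on the vertices, write $x(t,w)$ for the vector $(x(v,t,w))_{v\in V}$. The {\em flow equation} at a vertex is the corresponding component of
\begin{equation}\label{eq:flow}
\begin{aligned}
(I-W_0)\,x(t,w)&=\textstyle\sum_{c=1}^sW_c\,x(t-1,cw), && t\leq0,\\
(I-W_0)\,x(t,wc)&=W_c\,x(t-1,w), && t\geq1.
\end{aligned}
\end{equation}
It says that the value at the vertex is the weighted sum of the values at its predecessors.

\subsection{Minimum cuts}
\begin{definition}[Cuts]
A cut is a pair $a,b\in\Zb^V$ such that
\begin{equation}\label{eq:cut}
\begin{aligned}
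&a_v\leq b_v &&\text{for every node } v,\\
&a_u+\tau\leq b_v &&\text{for every edge $u\to v$ of delay $\tau$},\\
&a_i\leq0,\quad b_j\geq1 &&\text{for } i\in\Vout,\ j\in\Vin .
\end{aligned}
\end{equation}
Its vertex set is $X=\{(v,t,w)\mid a_v\leq t<b_v\}$, and its size is
\[
|X|=\sum_{v\in V}\ \sum_{a_v\leq t<b_v}s^{|t|}.
\]
The least size of a cut is denoted by $\kappa_s(\Gc)$.
\end{definition}

The choice $a=0$, $b=\one$ shows that $\kappa_s(\Gc)\leq N$. Replacing $(a_i,b_i)$ by $(0,\max\{b_i,0\})$ at an output, or $(a_j,b_j)$ by $(\min\{a_j,1\},1)$ at an input, preserves \eqref{eq:cut} and does not increase the size. By a {\em minimum cut} we always mean a cut of least size with $a_i=0$ at all outputs and $b_j=1$ at all inputs.

The {\em reversed network} $\Gc^*$ is obtained by reversing the edges, exchanging inputs and outputs, and transposing the matrices $W_c$. Changing $t$ into $-t$ and reading words backwards identifies its unfolding with the reversed unfolding of $\Gc$. The pair $(\one-b,\one-a)$ is a cut of $\Gc^*$ with the same vertex set $X$, and it is minimum if $(a,b)$ is. A star marks the objects associated with $\Gc^*$ and this cut.

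\begin{proposition}\label{prop:compute}
A minimum cut can be found in time polynomial in $N$ and $s$. Moreover, $\kappa_1(\Gc)$ is the maximum, over all families of node-disjoint cycles and input-output paths, of the number of delayed edges plus the number of paths.
\end{proposition}
\begin{proof}
In a minimum cut we have $b_v-a_v\leq N$. If $s\geq2$, we also have $|a_v|,|b_v|\leq N$ whenever $a_v<b_v$. Fix all the differences $b_v-a_v$ and, if $s\geq2$, the endpoints of the non-empty intervals. This fixes the size. Together with \eqref{eq:cut}, it gives a feasible system of difference constraints in $2N$ unknowns, with integer constants of modulus at most $N$. Shortest-path potentials provide an integer solution with entries of modulus at most $2N^2$.

It therefore suffices to search this range. Introduce binary unknowns for the statements $a_v\leq t$ and $b_v\leq t$. The constraints become implications between these unknowns, and the size becomes a linear function of them. This is a minimum-weight closure problem, which is solved by one maximum flow computation \cite{picard}.

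For $s=1$ the size $\sum_v(b_v-a_v)$ is invariant under translations, so the last line of \eqref{eq:cut} can be replaced by $a_i+1\leq b_j$ for all outputs $i$ and inputs $j$. We obtain the dual of an assignment problem. In that problem a node can be assigned to itself with profit $0$ or along an edge with profit $\tau$, and an output can be assigned to an input with profit $1$. Every assignment gives a family as in the statement, and conversely. The formula follows from Egerv\'ary's theorem.
\end{proof}

\subsection{The non-negative factorization associated with a cut}
Fix a cut and let $D=\{(v,t,w)\mid t\geq a_v\}$. By \eqref{eq:cut}, all predecessors of a vertex of $D\setminus X$ belong to $D$. We can thus define
\[
\Sc=\{x\in\Rb^D\mid \text{\eqref{eq:flow} holds at every vertex of } D\setminus X\}.
\]
Time is bounded below on $D$ and the unfolding is acyclic. Hence every $\xi\in\Rb^X$ extends, by recursion, to exactly one element $J\xi\in\Sc$. The entry of $J$ in row $\omega\in D$ and column $\omega'\in X$ is the total weight of the paths from $\omega'$ to $\omega$ that meet $X$ only at their first vertex.

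Let $J^\dag:\Rb^D\to\Rb^X$ be the restriction map. Then $J^\dag J=I$, and $JJ^\dag$ is a projector onto $\Sc$. For non-negative weights both factors are non-negative, so $J$ is a non-negative monotone matrix in the sense of \cite{cortese}, with infinitely many rows.

Define the {\em shifts} $S_1,\dots,S_s$ on $\Rb^D$ by
\begin{align*}
(S_cx)(v,t,w)&=x(v,t+1,cw), && t\geq0,\\
(S_cx)(v,t,wc')&=\delta_{cc'}\,x(v,t+1,w), && t<0.
\end{align*}
For an input $j$, let $g_j$ be the restriction to $D$ of the function that equals $ZF_we_j$ at the positions $(t,w)$ with $t\geq0$ and vanishes elsewhere. The {\em reduced model} is
\begin{equation}\label{eq:reduced}
\begin{gathered}
\hat A_c=J^\dag S_cJ,\qquad \hat Be_j=J^\dag g_j,\\
[\hat C\xi]_i=(J\xi)(i,0,\varnothing).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:exact}
For every cut and every weighting, \eqref{eq:reduced} is a realization of order $|X|$. Its entries are polynomials in the weights with non-negative integer coefficients.
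\end{proposition}
\begin{proof}
For $t\geq0$, the flow equation for $S_cx$ at $(v,t,w)$ is the flow equation for $x$ at $(v,t+1,cw)$. When $t=0$, this is because only the term with letter $c$ survives in the sum in \eqref{eq:flow}. For $t<0$, the equation for $S_cx$ at $(v,t,wc')$ is $\delta_{cc'}$ times the equation for $x$ at $(v,t+1,w)$. Therefore $S_c\Sc\subseteq\Sc$.

The function defining $g_j$ violates \eqref{eq:flow} only at $(j,0,\varnothing)$. This vertex is not in $D\setminus X$ because $b_j\geq1$, so $g_j\in\Sc$. As $JJ^\dag$ is the identity on $\Sc$, we obtain
\[
[\hat C\hat A_w\hat B]_{ij}=(S_wg_j)(i,0,\varnothing)=g_j(i,|w|,w)=[M_w]_{ij}.
\]
Finally, the entries of $J$ and $g_j$ are finite sums of path weights, and those of $J^\dag$ and $S_c$ are $0$ or $1$.
\end{proof}

\subsection{Solutions of finite support}
To prove minimality we must show that no non-zero element of $\Sc$ is invisible from the outputs. We first exclude those of finite support. Let $\Gamma$ be the matrix of the coefficients of the flow equations at the vertices $(v,b_v,w)$, $v\in V$, with respect to the unknowns $x(u,a_u,w)$, $u\notin\Vout$.

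\begin{lemma}\label{lem:finite}
Consider a minimum cut and a weighting for which $\Gamma$ has full column rank. If $x\in\Sc$ has finite support and $x(i,t,w)=0$ for all $i\in\Vout$, $t\geq0$ and $w$, then $x=0$.
\end{lemma}
\begin{proof}
The shifts preserve the hypotheses on $x$ and lower the largest time in its support. If $x\neq0$, there is therefore a word $w$ such that $y=S_wx\neq0$ and $S_cy=0$ for all $c$. Every value $y(v,t,\cdot)$ with $t>a_v$ occurs as a value of some $S_cy$, and so it vanishes. Thus $y$ is supported on the vertices that index the columns of $\Gamma$. The flow equations give $\Gamma y=0$, a contradiction.
\end{proof}

The next lemma is where the optimality of the cut is used.

\begin{lemma}\label{lem:gamma}
For a minimum cut and algebraically independent weights, $\Gamma$ has full column rank.
\end{lemma}
\begin{proof}
Partition $\Gamma$ into blocks $\Gamma_{vu}$ of size $s^{|b_v|}\times s^{|a_u|}$. Call the pair $(u,v)$ {\em tight} if this block is non-zero. There are two mutually exclusive cases:
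\begin{itemize}
\item $u=v$ and $a_u=b_u$. The block is an identity matrix.
\item An edge $u\to v$ of delay $\tau$ satisfies $a_u+\tau=b_v$. Up to sign, the non-zero entries of the block are weights of this edge, and these weights occur in no other block.
\end{itemize}
Within each block, all rows have the same number of non-zero entries, and so do all columns.

{\em Step 1: some matching of $\Gamma$ covers all columns.} Let $U\subseteq V\setminus\Vout$, and let $U'$ be the set of nodes $v$ such that $(u,v)$ is tight for some $u\in U$. Increase $a_u$ by one for $u\in U$, and $b_v$ by one for $v\in U'$. The result still satisfies \eqref{eq:cut}. Its size cannot be smaller, so
\[
\sum_{u\in U}s^{|a_u|}\leq\sum_{v\in U'}s^{|b_v|}.
\]
By the supply-demand theorem there are numbers $f_{vu}\geq0$, supported on tight pairs, with $\sum_vf_{vu}=s^{|a_u|}$ and $\sum_uf_{vu}\leq s^{|b_v|}$. Distribute $f_{vu}$ evenly over the non-zero entries of $\Gamma_{vu}$. Every column of $\Gamma$ then receives a total of $1$, and every row at most $1$. Hence any $k$ columns have non-zero entries in at least $k$ rows, and Hall's theorem gives the matching.

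{\em Step 2: a square submatrix with a perfect matching is non-singular.} Regard the weights as indeterminates, and multiply each identity block $\Gamma_{uu}$ by a new indeterminate $d_u$. This does not change the rank of any submatrix, because dividing the rows of node $u$ by $d_u$ merely rescales the weights of the edges entering $u$.

The row and the column of a non-zero entry lie at equal or adjacent positions. Call the position nearer to the root the {\em home} of the entry. Distinct entries with the same home carry distinct indeterminates. So do entries whose homes have different depths, since they belong to different blocks.

We prove the claim for submatrices whose rows and columns lie in the subtree of a position $p$. Only finitely many positions occur in $\Gamma$, so we may argue by induction from the deepest ones to the root. In such a submatrix, the entries with home $p$ are those whose row or column lies at $p$, and each of their indeterminates occurs exactly once. Select those among them that belong to the perfect matching. The coefficient of their product in the determinant is, up to sign, the minor obtained by deleting their rows and columns.

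This deletion removes all rows and columns at $p$. What remains is block diagonal, with one block for each child of $p$, and each block inherits a perfect matching. By induction the minor is non-zero, which proves the claim. The lemma follows from the two steps.
\end{proof}

\subsection{Nilpotency of the unobservable dynamics}
We next give a condition under which invisible solutions have finite support. Let $\nu$ be the largest number of delayed edges in a family of node-disjoint cycles of $\Gc$. For a matrix $Q$ with $N$ columns, let $\Omega(Q)$ be obtained by stacking the matrices $QZF_1^k$, $N\leq k<2N$. Its rank is the number of non-zero eigenvalues of the map induced by $F_1$ on the quotient by the unobservable space of the pair $(QZ,F_1)$.

The following fact is classical for state-space systems, see e.g. \cite{murota}. We include a proof for networks.

\begin{lemma}\label{lem:modes}
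Suppose that the weights in $W_0,W_1$ and the non-zero entries of $Q$ are algebraically independent. Suppose also that every node on a cycle has a path, possibly of length zero, to a node $u$ with $Qe_u\neq0$. Then $\rank\Omega(Q)=\nu$.
\end{lemma}
\begin{proof}
For $U\subseteq V$, let $\chi_U(\zeta)$ be the principal minor of $I-W_0-\zeta W_1$ on $U$. Its monomials correspond to the families of disjoint cycles in $U$. Hence $\chi_V(\zeta)=\det(I-\zeta F_1)$ has degree $\nu$, and $F_1$ has $\nu$ non-zero eigenvalues. The polynomial $\chi_U$ has degree at most one in each weight. A repeated factor would therefore involve only $\zeta$, and setting the weights to zero shows that it would divide $1$. By Gauss's lemma, the roots of $\chi_U$ are simple.

Suppose that $F_1z=\zeta^{-1}z$ and $QZz=0$ for some $z\neq0$. Then $x=Zz$ satisfies
\begin{equation}\label{eq:pbh}
(I-W_0-\zeta W_1)x=0,\qquad Qx=0.
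\end{equation}
Let $U$ be the support of $x$, and let $K$ be the field generated by the weights in $W_0,W_1$ of the edges inside $U$. The number $\zeta$ is a simple root of $\chi_U$, so the corresponding principal submatrix has a one-dimensional kernel. After scaling $x$, both $\zeta$ and $x$ are algebraic over $K$.

Since $\chi_U$ is not constant, $U$ contains a cycle. Thus either an edge leaves $U$, or $Qe_u\neq0$ for some $u\in U$. In both cases a row of \eqref{eq:pbh} is a non-trivial linear relation, with coefficients algebraic over $K$, among numbers that are algebraically independent over $K$. This is impossible, so no non-zero eigenvalue is unobservable.
\end{proof}

A condition on one mode alone turns out to control all products of modes.

\begin{lemma}\label{lem:nil}
Consider any weighting and any $Q$ such that $\rank\Omega(Q)\geq\nu$. Let
\[
\Nc=\{z\mid QZF_wz=0\text{ for every word }w\}.
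\]
Then $F_w\Nc=\{0\}$ whenever $|w|\geq N$.
\end{lemma}
\begin{proof}
The space $\Nc$ is invariant under all $F_c$. For $k\times k$ matrices $\Lambda_1,\dots,\Lambda_s$, put $F(\Lambda)=\sum_cF_c\otimes\Lambda_c$. Since $\det Z=1$,
\[
\det(I-\zeta F(\Lambda))=\det\Big(I-W_0\otimes I-\zeta\sum_{c=1}^sW_c\otimes\Lambda_c\Big).
\]
Each term in the full expansion of the right-hand side defines a $k$-regular bipartite multigraph on two copies of $V$, whose edges come from the identity or from edges of $\Gc$. By K\H{o}nig's theorem it splits into $k$ perfect matchings. In each of them, the edges of $\Gc$ form disjoint cycles. The degree in $\zeta$ is thus at most $k\nu$, and $F(\Lambda)$ has at most $k\nu$ non-zero eigenvalues.

The space $\Nc$ is contained in the unobservable space of $(QZ,F_1)$. Therefore, at $\Lambda=(I,0,\dots,0)$, the map induced by $F(\Lambda)$ on $(\Rb^V/\Nc)\otimes\Rb^k$ already has at least $k\nu$ non-zero eigenvalues. By continuity the same is true for nearby $\Lambda$. For these $\Lambda$, the restriction of $F(\Lambda)$ to $\Nc\otimes\Rb^k$ is nilpotent. Nilpotency is expressed by polynomial identities, so it holds for all $\Lambda$.

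Given $w=c_1\cdots c_k$, take $\Lambda_c=\sum_{l:\,c_l=c}e_{l+1}e_l^T$, with indices modulo $k$. Then $F(\Lambda)^k(z\otimes e_1)=F_wz\otimes e_1$. Hence $F_w$ is nilpotent on $\Nc$ for every non-empty word $w$. By Levitzki's theorem, a multiplicative semigroup of nilpotent matrices is simultaneously strictly triangularizable \cite{radjavi}. Every product of $N$ of these restrictions is therefore zero.
\end{proof}

\section{Minimal positive model reduction}\label{sec:main}
Consider the system
\begin{equation}\label{eq:system}
\Sigma:\ \begin{cases}
x(k+1)=A_{\sigma(k)}x(k)+Bu(k)\\
y(k)=Cx(k),
\end{cases}
\end{equation}
where $\sigma(k)\in\{1,\dots,s\}$ is an arbitrary switching signal. For $s=1$ it is time-invariant. We prescribe a zero pattern for $B$, one for $C$, and a common one for $A_1,\dots,A_s$. All other entries are independent parameters.

The associated network has a node for each input, state and output. The free entries of $B$ and $C$ give edges of delay $0$, and those of the $A_c$ give delayed edges. Its Markov parameters are $CA_wB$, and they determine the input-output map of \eqref{eq:system} for every switching signal. Deleting the states that lie on no input-output walk leaves them unchanged, so we can assume that the network is trim.

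\begin{problem}[Positive model reduction on a graph]\label{prob:main}
Given a network and the number of modes, find the least $d$ such that every non-negative weighting has a positive realization of order $d$, and construct these realizations.
\end{problem}

Here the reduced model has to be both positive and exact on the whole class of systems. Our main result shows that, once exactness on the class is required, positivity needs no additional state.

\begin{theorem}\label{thm:main}
Let $\Gc$ be a trim network, let $s\geq1$ and $\kappa=\kappa_s(\Gc)$, and let $\hat\Sigma(W)$ be the model \eqref{eq:reduced} associated with a minimum cut.
\begin{enumerate}
\item For every non-negative weighting $W$, $\hat\Sigma(W)$ is a positive realization of order $\kappa$.
\item There is a non-zero polynomial $P$ in the weights such that $\rank H=\kappa$ whenever $P(W)\neq0$.
\end{enumerate}
In particular, almost every non-negative weighting has a positive realization that is minimal among all real realizations, and $\hat\Sigma$ solves Problem~\ref{prob:main}.
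\end{theorem}
\begin{proof}
The first statement is Proposition~\ref{prop:exact}, which also gives $\rank H\leq\kappa$ for all weights. It remains to prove that $\rank H=\kappa$ for algebraically independent weights. We can then take as $P$ a non-vanishing minor of order $\kappa$.

Let $\Jout$ consist of the rows of $J$ indexed by the vertices $(i,t,w)$ with $i\in\Vout$ and $t\geq0$. We claim that it has full column rank. Let $\Jout\xi=0$ and $x=J\xi$. Choose $h\geq1$ with $h\geq b_v$ for all $v$. For a word $w$ of length $h$, set $z=(I-W_0)x(h,w)$. The flow equations give
\begin{equation}\label{eq:future}
x(h+|w'|,ww')=ZF_{w'}z\qquad\text{for every word } w'.
\end{equation}
Let $Q$ have the rows $e_i^T$, $i\in\Vout$. Scaling these rows does not affect $\rank\Omega(Q)$, so this rank is $\nu$ by Lemma~\ref{lem:modes}. By \eqref{eq:future}, $z$ belongs to the space $\Nc$ of Lemma~\ref{lem:nil}. Hence $x$ vanishes at all times $t\geq h+N$, and its support is finite. Lemmas~\ref{lem:finite} and~\ref{lem:gamma} give $x=0$, which proves the claim. The reversed network is also trim, so $\Jout^*$ has full column rank as well.

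The entry $[M_{ww'}]_{ij}$ of $H$ is the total weight of the paths from $(j,-|w|,w)$ to $(i,|w'|,w')$ in the unfolding. Such a path ends in $D$ and does not start in $D\setminus X$. Since the predecessors of vertices of $D\setminus X$ lie in $D$, the path meets $X$. Splitting it at its first and last visits to $X$ yields
\begin{equation}\label{eq:factor}
H=\Jout\,G\,(\Jout^*)^T,
\end{equation}
where $G\in\Rb^{X\times X}$ collects the total weights of the paths between vertices of $X$, including the paths of length zero. In a topological order of the unfolding, $G$ is triangular with unit diagonal. Thus $\rank H=|X|=\kappa$.
\end{proof}

The procedure is summarized in Algorithm~\ref{algo:reduction}. It uses only polynomially many positions. For $s=1$ their depth is $O(N^2)$, by the proof of Proposition~\ref{prop:compute}. For $s\geq2$ it is at most $1+\log_sN$. The number of additions and multiplications is therefore polynomial in $N$ and $s$.

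\begin{algorithm}[ht]
\caption{Positive reduction on a graph}
\label{algo:reduction}
Build the network of $\Sigma$ and delete the states that lie on no input-output walk\;
Find a minimum cut $(a,b)$, using Proposition~\ref{prop:compute}\;
Propagate \eqref{eq:flow} to obtain the entries of $J$ and $g_j$ that occur in \eqref{eq:reduced}\;
Return $(\hat A_1,\dots,\hat A_s,\hat B,\hat C)$\;
\end{algorithm}

\begin{example}
Let $x_0$ be scalar, let $x_1,x_2\in\Rb^\ell$ with $\ell\geq2$, and consider
\begin{align*}
x_0(k+1)&=A_{00}x_0(k)+A_{02}x_2(k),\\
x_1(k+1)&=A_{10}x_0(k),\\
x_2(k+1)&=A_{21}x_1(k)+B_2u(k),\qquad y(k)=C_1x_1(k).
\end{align*}
Take $(a,b)=(-1,2)$ at $x_0$, $a=b=0$ on $x_1$ and at the output, and $a=b=1$ on $x_2$ and at the input. This cut has size $3$. It is minimum because an input-output path covers three states. It retains the previous value of $x_0$, its present value, and its next value in the absence of further inputs. We obtain
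\[
\hat A=\begin{bmatrix}0&1&0\\0&0&1\\A_{02}A_{21}A_{10}&0&A_{00}\end{bmatrix},\qquad
\hat B=\begin{bmatrix}0\\0\\A_{02}B_2\end{bmatrix},
\]
and $\hat C=[\,C_1A_{10}\ \ 0\ \ 0\,]$. The reachable space has generic dimension $4$, so the cut removes unreachable and unobservable directions at once. \qed
\end{example}

\subsection{Time-invariant systems and reachable realizations}
The second part of the next result settles, for almost all weights on each graph, the question of positive reachable realizations raised in \cite{cortese}.

\begin{corollary}\label{cor:lti}
Fix any zero patterns for $A$, $B$ and $C$.
\begin{enumerate}
\item For almost all non-negative $(A,B,C)$ with these patterns, the least order of a positive realization equals the McMillan degree. Both equal the largest number of states of the trimmed graph that can be covered by disjoint cycles and input-output paths.
\item For almost all non-negative $(A,B)$ with these patterns, there are matrices $R,\hat A,\hat B\geq0$ such that the columns of $R$ are a basis of the reachable space, $AR=R\hat A$ and $B=R\hat B$.
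\end{enumerate}
\end{corollary}
\begin{proof}
A cycle through $k$ states has $k$ delayed edges, and an input-output path through $k$ states has $k-1$. The first statement thus follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:compute}.

For the second, give $C$ the diagonal pattern. For every invertible $C$, the rank of $H$ is the dimension of the reachable space. Hence, for almost all $(A,B)$, the reduced model of $(A,B,I)$ is minimal and has this dimension. We have $\hat C\hat A^k\hat B=A^kB$ for all $k$, and $(\hat A,\hat B)$ is reachable. It follows that $R=\hat C$ has the required properties.
\end{proof}

\begin{remark}
The corollary also applies to continuous-time systems $\dot x=(A-\lambda I)x+Bu$, $y=Cx$, where $\lambda$ is a common decay rate and $A\geq0$ has a prescribed pattern. The reduced state matrix is the Metzler matrix $\hat A-\lambda I$.
\end{remark}

\subsection{Networks of cone-preserving maps}
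Suppose now that every node $v$ carries a proper cone $K_v\subset\Rb^{n_v}$, that is, a closed convex pointed cone with non-empty interior. Suppose also that every weight of an edge $u\to v$ is a linear map sending $K_u$ into $K_v$.

\begin{corollary}
On a trim network, almost every such weighting has a minimal realization whose state space is a product of copies of the spaces $\Rb^{n_v}$ and whose blocks preserve the corresponding cones. The same holds for completely positive maps between spaces of Hermitian matrices, with completely positive blocks.
\end{corollary}
\begin{proof}
Replace each node $v$ by $n_v$ scalar nodes, and each edge by all the edges between the corresponding groups. Take a minimum cut of this trim network. In each group, choose a node that contributes least to the size, and copy its pair $(a,b)$ to the whole group. The constraints \eqref{eq:cut} still hold and the size does not increase.

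For this cut, the blocks of \eqref{eq:reduced} are sums of compositions of the given maps, possibly including identities. They are therefore cone-preserving, or completely positive. Both classes of weightings have non-empty interior, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Hidden Markov models}\label{sec:hmm}
An HMM of order $d$ on the symbols $1,\dots,s$ consists of non-negative $d\times d$ matrices $A_c$ with column-stochastic sum and of a probability vector $p$. It assigns to a word $w$ the probability $\one^TA_wp$. In this definition symbols are emitted on transitions; see \cite{vidyasagar} for its relation to other conventions. The order is at least the rank of the Hankel matrix of the word probabilities.

Theorem~\ref{thm:main} does not apply directly, because the weights satisfy linear constraints and the output vector $\one^T$ is an eigenvector of $\sum_cA_c$. We show that the cut can be used all the same, with the outputs moved to the far future.

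\begin{definition}[Markov networks]
A Markov network is a network without outputs in which every node has an outgoing edge, and such that one of the following holds:
\begin{itemize}
\item[(a)] there is exactly one input $j$, and every node can be reached from it;
\item[(b)] there is no input, and the graph is strongly connected.
\end{itemize}
We denote by $\Theta$ the set of weightings with all weights strictly positive and $\one^T(W_0+W_1+\dots+W_s)=\one^T$.
\end{definition}

The set $\Theta$ is a product of open simplices, and we give it the Lebesgue measure of its affine hull. For $W\in\Theta$ we have
\begin{equation}\label{eq:mass}
\one^T(I-W_0)=\one^T(W_1+\dots+W_s)\geq0,
\end{equation}
so $\sum_cF_c$ is column-stochastic. In case (a), let $\pi=e_j$. In case (b), let $\pi$ be the stationary distribution of $\sum_cF_c$. It equals $(I-W_0)r$, where $r>0$ is the suitably normalized Perron vector of $W_0+\dots+W_s$. The process generated by $W$ is
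\[
\Pb(w)=\one^TF_w\pi .
\]

This covers the usual HMMs with a prescribed transition graph. Split each hidden state $v$ into two nodes, joined by a delayed edge $v^-\to v^+$ whose weight in mode $c$ is the probability that $v$ emits $c$. Each allowed transition gives an edge $u^+\to v^-$ of delay $0$. In case (a), edges $j\to v^-$ of delay $0$ carry the initial distribution, and states that cannot be reached are discarded. Models that emit on transitions are covered by making the transitions themselves delayed edges.

\begin{theorem}\label{thm:hmm}
Let $\Gc$ be a Markov network, let $s\geq2$ and $\kappa=\kappa_s(\Gc)$.
\begin{enumerate}
\item For every $W\in\Theta$, the process $\Pb$ is generated by an HMM of order at most $\kappa$.
\item For almost all $W\in\Theta$, the matrix $[\Pb(ww')]_{w',w}$ has rank $\kappa$.
\end{enumerate}
In particular, for almost all $W\in\Theta$ the least order of an equivalent HMM equals the Hankel rank.
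\end{theorem}
\begin{proof}
Fix a minimum cut and an integer $h\geq1$ such that $h\geq b_v$ and $h\geq1-a_v$ for all $v$.

{\em Step 1: construction.} In case (a), let $g=g_j$. In case (b), let $g(t,w)=ZF_w\pi$ for $t\geq0$ and $g(t,w)=Z\pi$ for $t<0$. Stationarity shows that this function satisfies \eqref{eq:flow} everywhere. In both cases $g$ defines a non-negative element of $\Sc$. Set
\[
\gamma(x)=\sum_{|w|=h}\one^T(I-W_0)\,x(h,w),\qquad x\in\Sc .
\]
From \eqref{eq:flow} and \eqref{eq:mass} we get $\sum_c\gamma(S_cx)=\gamma(x)$. Moreover,
\[
\gamma(S_wg)=\sum_{|w'|=h}\Pb(ww')=\Pb(w).
\]
Thus $\hat A_c=J^\dag S_cJ$, $\hat B=J^\dag g$ and $\hat C=\gamma\circ J$ form a positive realization of $\Pb$ of order $\kappa$, with $\hat C\sum_c\hat A_c=\hat C$ and $\hat C\hat B=1$.

By non-negativity, the coordinates on which $\hat C$ vanishes span a subspace invariant under every $\hat A_c$, and they can be deleted. The change of coordinates $\xi\mapsto\diag(\hat C)\xi$ then gives an HMM. This proves the first statement.

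{\em Step 2: a factorization.} Let $O$ be the matrix of the map
\[
\xi\mapsto\big(\one^T(I-W_0)(J\xi)(|w|,w)\big)_{|w|\geq h}.
\]
The number $\Pb(ww')$ is a sum over the paths from the vertices $(u,-|w|,w)$ to the vertices $(v,|w'|,w')$, each path weight being multiplied by $[\pi]_u\,[\one^T(I-W_0)]_v$. We split these paths as in \eqref{eq:factor}. In case (a), the rows of the Hankel matrix with $|w'|\geq h$ form the matrix $O\,G\,(\Jout^*)^T$. In case (b), the submatrix with $|w|,|w'|\geq h$ is $O\,G\,L^T$, where $L$ is the matrix of
\[
\xi\mapsto\big(\pi^T(J^*\xi)(|w|,w)\big)_{|w|\geq h},
\]
with its row indices read backwards. It suffices to show that $O$ has full column rank for almost all $W\in\Theta$, and likewise $\Jout^*$ in case (a) and $L$ in case (b).

Put $q^T=\one^T(W_2+\dots+W_s)$ and suppose that
\begin{equation}\label{eq:cond}
\Gamma\text{ has full column rank},\qquad\rank\Omega(q^T)\geq\nu .
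\end{equation}
Let $O\xi=0$, $x=J\xi$, and $z=(I-W_0)x(h,w)$ with $|w|=h$. By \eqref{eq:future}, $\one^TF_{w'}z=0$ for every $w'$. Hence $q^TZF_{w'}z=\sum_{c\geq2}\one^TF_{w'c}z=0$ for every $w'$. By Lemma~\ref{lem:nil}, $x$ has finite support, and by Lemma~\ref{lem:finite} it is zero. So \eqref{eq:cond} implies that $O$ has full column rank. In case (a), the argument in the proof of Theorem~\ref{thm:main} shows that $\Jout^*$ has full column rank if
\begin{equation}\label{eq:conddual}
\Gamma^*\text{ has full column rank},\qquad\rank\Omega^*(e_j^T)\geq\nu .
\end{equation}
Each condition in \eqref{eq:cond} and \eqref{eq:conddual} says that some minor, polynomial in $W$, is non-zero. If it holds at one point of $\Theta$, it holds almost everywhere on $\Theta$.

{\em Step 3: the conditions on $\Gamma$ and $\Gamma^*$.} Start from positive, algebraically independent weights, for which both conditions hold by Lemma~\ref{lem:gamma}. Let $V_0=\{v\mid a_v=b_v\}$. Replace each $[W_c]_{vu}$, $0\leq c\leq s$, by $\alpha_v[W_c]_{vu}\beta_u$, where $\alpha,\beta>0$ and $\alpha_v\beta_v=1$ on $V_0$. This only rescales rows and columns of $\Gamma$ and $\Gamma^*$. The new weighting is in $\Theta$ provided that
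\begin{equation}\label{eq:scale}
\beta_u^{-1}=\sum_v\alpha_v\,[W_0+\dots+W_s]_{vu}\qquad\text{for all } u.
\end{equation}
An edge inside $V_0$ satisfies $a_u+\tau\leq a_v$, and every cycle has positive total delay. Hence $V_0$ contains no cycle. Set $\alpha_v=1$ outside $V_0$. Define $\beta_u$ by \eqref{eq:scale} and set $\alpha_u=\beta_u^{-1}$ on $V_0$, in reverse topological order. Finally, define the remaining $\beta_u$ by \eqref{eq:scale}. This gives the required point of $\Theta$.

{\em Step 4: the conditions on $\Omega$ and $\Omega^*$.} Choose positive weights for $W_0,W_1$ and a vector $q\geq0$ that is positive exactly at the nodes with an outgoing delayed edge. Take these numbers algebraically independent and so small that $W_0+W_1$ has spectral radius less than one. Every node has a path to the support of $q$, because all nodes have outgoing edges and the edges of delay $0$ form no cycle. Lemma~\ref{lem:modes} gives $\rank\Omega(q^T)=\nu$ and, in case (a), $\rank\Omega^*(e_j^T)=\nu$.

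The vector $\eta^T=q^T(I-W_0-W_1)^{-1}$ is strictly positive. With $\Delta=\diag(\eta)$, replace $W_0$, $W_1$ and $q^T$ by $\Delta W_0\Delta^{-1}$, $\Delta W_1\Delta^{-1}$ and $q^T\Delta^{-1}$. The ranks are unchanged, and now $\one^T(W_0+W_1)+q^T=\one^T$. Since $s\geq2$, we can split each non-zero $[q]_u$ into positive weights for the delayed edges leaving $u$ in the modes $2,\dots,s$. We obtain a point of $\Theta$. This completes case (a), and shows that $O$ has full column rank almost everywhere in case (b).

{\em Step 5: the matrix $L$.} In case (b), let $\Delta=\diag(r)$ and $\widetilde W_c=\Delta W_c^T\Delta^{-1}$ for $0\leq c\leq s$. The reversed network is a Markov network of type (b), and $\widetilde W\in\Theta^*$. The map $W\mapsto\widetilde W$ is smooth and has an inverse of the same form, so it preserves null sets in both directions.

A function $x$ satisfies the flow equations for the transposed weights exactly when $\Delta x$ satisfies them for $\widetilde W$. Furthermore,
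\[
\pi^Tx(t,w)=\one^T(I-\widetilde W_0)\,\Delta x(t,w).
\]
Hence $L$ has the same rank as the matrix $O$ of $\Gc^*$ at $\widetilde W$. By Steps 2--4 applied to $\Gc^*$, this rank is $\kappa$ almost everywhere.
\end{proof}

\section{Comparison of the results}\label{sec:compare}

\subsection{Cuts versus non-negative projections}
The robust reductions of \cite{cortese} have the form $(J^\dag AJ,J^\dag B,CJ)$, where $\Pi=JJ^\dag$ is a projector of the original state space and $J,J^\dag\geq0$. They have the merit of relating the two states at the same instant, and they can exploit numerical coincidences among the weights. However, they cannot replace the unfolding in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:rigid}
For every $n\geq4$ there is a non-empty open set of strictly positive pairs $(B,C)\in\Rb^{n\times3}\times\Rb^{3\times n}$ such that no non-negative projector $\Pi$ of rank less than $n$ satisfies $C\Pi B=CB$. The systems $(0,B,C)$ thus admit no reduction by non-negative projections, although $\kappa_1=3$ for their graph.
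\end{proposition}
\begin{proof}
The value of $\kappa_1$ follows from Proposition~\ref{prop:compute}. Let $B_0$ have the rows $(1,k,k^2)$, $1\leq k\leq n$, and let $C_0=B_0^T$. Suppose that such projectors exist along a sequence of pairs converging to $(B_0,C_0)$. The $(1,1)$ entry of $C\Pi B=CB$ shows that they are bounded. A limit point $\Pi$ is a non-negative projector with trace at most $n-1$ and with $C_0\Pi B_0=C_0B_0$. Combining the entries $(3,1)$, $(2,2)$ and $(1,3)$ of this identity gives
\[
\sum_{k,l}[\Pi]_{kl}\,(k-l)^2=0 .
\]
Hence $\Pi$ is diagonal. The $(1,1)$ entry now says that its trace is $n$, a contradiction.
\end{proof}

\subsection{Modes with different graphs}
The assumption of a common graph cannot be dropped from Theorem~\ref{thm:main}.

\begin{example}\label{ex:modes}
Consider a system with twelve states and two modes. In mode $1$ the edges are
\begin{gather*}
x_0\to x_1\to x_2,\qquad x_0\to f_1,\quad x_2\to f_1,\quad f_1\to f_2,\\
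x_0\to g_1,\quad x_1\to g_1,\quad g_1\to g_2\to g_3 .
\end{gather*}
In mode $2$ they are $f_1\to y_1$, $f_2\to y_2$, $g_1\to y_3$ and $g_3\to y_4$. One input feeds $x_0$, and four outputs read $y_1,\dots,y_4$. For strictly positive weights, the only non-zero Markov parameters are $M_{1^k2}$, $1\leq k\leq4$. Up to a positive scaling of the rows, they are the columns of
\[
K=\begin{bmatrix}\alpha&0&\beta&0\\0&\alpha&0&\beta\\\gamma&\delta&0&0\\0&0&\gamma&\delta\end{bmatrix},\qquad\alpha,\beta,\gamma,\delta>0 .
\]
The first three rows are independent and $(\gamma,\delta,-\alpha,-\beta)K=0$, so $K$ has rank $3$. A non-negative rank-one matrix supported within the support of $K$ covers at most two of its eight non-zero entries. Hence $K$ is not a sum of fewer than four such matrices, as in the standard example of \cite{cohen}.

The Hankel matrix is block diagonal, according to whether the letter $2$ occurs in the prefix or in the suffix. The first block is $K$. The second has the entries $M_{1^{k+l}2}$, which are non-zero for $k+l=4$ and zero for $k+l>4$, so it has rank $5$. Thus $\rank H=8$.

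A positive realization of order $d$ writes $H$ as a sum of $d$ non-negative matrices of rank at most one, and none of these can meet both blocks. Therefore $d\geq9$ for all strictly positive weights. \qed
\end{example}

\section{Conclusion}
We have shown that: (i) on every graph, one subtraction-free formula gives an exact positive reduction for all non-negative weights, and a minimal realization for almost all of them, also under switching among modes that share the graph; (ii) for generic HMMs on a prescribed transition graph, with at least two symbols and unconstrained emissions, the least order of an equivalent transition-emitting model is the Hankel rank. On any fixed graph, a gap between the positive order and the McMillan degree can therefore occur only when the weights satisfy a non-trivial algebraic relation.

Such relations do arise, for instance from identical components or deterministic emissions. In those cases our reduced model is still exact and positive, but it may not be minimal. It can then be passed to the methods of \cite{cortese,hmm}, which use the numerical values. Theorem~\ref{thm:hmm} shows that stochasticity is a constraint under which minimality survives, while Example~\ref{ex:modes} shows that mode-dependent zeros are not. Characterizing the constraints for which generic minimal realizations remain positive is a natural next step.

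\begin{thebibliography}{99}
\bibitem{farina} L. Farina and S. Rinaldi, \emph{Positive Linear Systems: Theory and Applications}. Wiley, 2000.
\bibitem{tutorial} L. Benvenuti and L. Farina, ``A tutorial on the positive realization problem,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{ohta} Y. Ohta, H. Maeda, and S. Kodama, ``Reachability, observability, and realizability of continuous-time positive systems,'' \emph{SIAM J. Control Optim.}, vol. 22, 1984.
\bibitem{large} L. Benvenuti and L. Farina, ``An example of how positivity may force realizations of `large' dimension,'' \emph{Syst. Control Lett.}, vol. 36, 1999.
\bibitem{grussler} C. Grussler and T. Damm, ``A symmetry approach for balanced truncation of positive linear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2012.
\bibitem{survey} L. Benvenuti, ``Minimal positive realizations: A survey,'' \emph{Automatica}, vol. 143, 2022.
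\bibitem{liu} Z. Liu, ``The complexity of minimal positive realization,'' arXiv:2610.27962, 2026.
\bibitem{cortese} M. Cortese, T. Grigoletto, F. Ticozzi, and A. Ferrante, ``Robust, positive and exact model reduction via monotone matrices,'' arXiv:2406.11696, 2024.
\bibitem{gilbert} E. J. Gilbert, ``On the identifiability problem for functions of finite Markov chains,'' \emph{Ann. Math. Statist.}, vol. 30, 1959.
\bibitem{dharma} S. W. Dharmadhikari and M. G. Nadkarni, ``Some regular and non-regular functions of finite Markov chains,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.
\bibitem{vidyasagar} M. Vidyasagar, ``The complete realization problem for hidden Markov models: A survey and some new results,'' \emph{Math. Control Signals Syst.}, vol. 23, 2011.
\bibitem{ito} H. Ito, S. Amari, and K. Kobayashi, ``Identifiability of hidden Markov information sources and their minimum degrees of freedom,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, 1992.
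\bibitem{hmm} T. Grigoletto and F. Ticozzi, ``Algebraic reduction of hidden Markov models,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{huang} Q. Huang, R. Ge, S. Kakade, and M. Dahleh, ``Minimal realization problems for hidden Markov models,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016.
\bibitem{gjm} B. Gaujal, A. Jean-Marie, and J. Mairesse, ``Computations of uniform recurrence equations using minimal memory size,'' \emph{SIAM J. Comput.}, vol. 30, 2000.
\bibitem{gm} B. Gaujal and J. Mairesse, ``Minimization of circuit registers: Retiming revisited,'' \emph{Discrete Appl. Math.}, vol. 156, 2008.
\bibitem{leiserson} C. E. Leiserson and J. B. Saxe, ``Retiming synchronous circuitry,'' \emph{Algorithmica}, vol. 6, 1991.
\bibitem{orlin} J. B. Orlin, ``Maximum-throughput dynamic network flows,'' \emph{Math. Program.}, vol. 27, 1983.
\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol. 19, 1974.
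\bibitem{hosoe} S. Hosoe, ``Determination of generic dimensions of controllable subspaces and its application,'' \emph{IEEE Trans. Autom. Control}, vol. 25, 1980.
\bibitem{poljak} S. Poljak, ``On the generic dimension of controllable subspaces,'' \emph{IEEE Trans. Autom. Control}, vol. 35, 1990.
\bibitem{murota} K. Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem{llc} X. Liu, H. Lin, and B. M. Chen, ``Structural controllability of switched linear systems,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{murotapoljak} K. Murota and S. Poljak, ``Note on a graph-theoretic criterion for structural output controllability,'' \emph{IEEE Trans. Autom. Control}, vol. 35, 1990.
\bibitem{schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{picard} J.-C. Picard, ``Maximal closure of a graph and applications to combinatorial problems,'' \emph{Management Sci.}, vol. 22, 1976.
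\bibitem{radjavi} H. Radjavi and P. Rosenthal, \emph{Simultaneous Triangularization}. Springer, 2000.
\bibitem{cohen} J. E. Cohen and U. G. Rothblum, ``Nonnegative ranks, decompositions, and factorizations of nonnegative matrices,'' \emph{Linear Algebra Appl.}, vol. 190, 1993.
\end{thebibliography}

\end{document}
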